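# Online Convex Optimization with Heavy Tails in Every Geometry: Minimax Regret, One Algorithm, and the Price of Confidence

Claude

*Autonomous unpublished manuscript*

## Abstract

Heavy-tailed Online Convex Optimization (OCO), where the gradient noise has only a finite $p$-th moment for some $p\in(1,2]$, is well understood in Euclidean space and in expectation. This work finds its minimax regret, up to absolute constants, for every compact convex domain and every norm, both in expectation and in high probability. If the noise level $\sigma$ is at most the Lipschitz parameter $G$, and $\delta\ge e^{-\sqrt T}$ is below an absolute constant, the optimal regret at confidence $1-\delta$ is
$$
G\,V(T)+\sigma T^{1/p}\Big(\Theta_p(T)+D\log^{1-1/p}\tfrac1\delta\Big).
$$
Here $V(T)$ is the noiseless minimax regret, $\Theta_p(T)$ is the $T$-step martingale type constant of the geometry, and $D$ is the diameter. One algorithm attains this bound without knowing $G$, $\sigma$, or $p$. It does use $\delta$, and this is unavoidable: we determine the tradeoff between typical regret and tail decay for all algorithms that adapt to the scale of the problem. We also show that noiseless regret determines heavy-tailed regret up to a tight factor $\log^{1-1/p}T$, and give applications to convex and nonconvex optimization in arbitrary norms.

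## 1 Introduction

In OCO, a learner plays points $x_1,\dots,x_T$ from a convex set $\mathcal X$ against convex losses $\ell_1,\dots,\ell_T$. Its regret is
$$
\mathsf R_T\triangleq\max_{x\in\mathcal X}\sum_{t=1}^T\big(\ell_t(x_t)-\ell_t(x)\big).
$$
With exact subgradients, the theory covers every geometry, meaning every choice of a domain and a norm on gradients. The minimax regret is a martingale functional of this pair, and mirror descent nearly attains it [2, 3, 4].

Much less is known when subgradients are observed through noise with only a bounded $p$-th moment. Liu [1] proved that in Euclidean space, Online Gradient Descent, Dual Averaging, and AdaGrad have the optimal expected regret $GD\sqrt T+\sigma DT^{1/p}$. AdaGrad needs none of $G,\sigma,p$ for this. That analysis extends to other norms through a strongly convex regularizer. However, many domains, such as $\ell_r$ balls with $r>2$, have no such regularizer with dimension-free range. High-probability regret was also left open in [1], and it is unclear whether it can coexist with the adaptivity of AdaGrad. This leads to our question:

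<p align="center"><i>In an arbitrary geometry, how much regret do heavy tails force, at what confidence, and what must a learner know to match it?</i></p>

### 1.1 Contributions

Our answer is the following:

<p align="center"><i>The cost of heavy tails is the finite-horizon martingale type constant plus a one-dimensional confidence term. To match it, the learner needs the confidence level but nothing about the noise.</i></p>

All constants in the first three results are absolute. They do not depend on the dimension, the geometry, or $p$.

- **Minimax regret.** We prove matching upper and lower bounds in every geometry when $\sigma\le G$ (Theorem 1). This includes the classical model that bounds the $p$-th moment of the whole stochastic gradient [5, 6]. In expectation, Dual Averaging without clipping is optimal once its regularizer is chosen correctly (Theorem 2).
- **One algorithm.** A single deterministic algorithm satisfies the optimal pathwise bound for all $p$ and all scales at once (Theorem 3). With a simple preprocessing step, it is optimal in high probability (Theorem 4).
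- **The price of confidence.** A scale-adaptive algorithm with typical regret $\sqrt m(G+\sigma)D\sqrt T$ must have quantiles growing like $\delta^{-\Omega(1/(pm))}$ (Theorem 6). Our algorithm attains $\delta^{-1/(pm)}$. In particular, no method with the guarantee of AdaGrad has polylogarithmic dependence on $1/\delta$.
- **From noiseless to heavy-tailed regret.** For $p=2$, the expected regret is $O((G+\sigma)V(T))$ in every geometry. For $p<2$, the function $V$ determines the answer up to a factor $\log^{1-1/p}T$, and no better (Theorem 7).

The general algorithm is optimal in information, and we do not claim that it runs in polynomial time. Section 5 makes it explicit for standard geometries.

### 1.2 Discussion on [1] and Other Work on Heavy Tails

In Euclidean space, $V(T)\asymp D\sqrt T$ and $\Theta_p(T)=D$, so we recover the rate of [1]. Earlier non-Euclidean results assume a uniformly convex mirror map and a known $p$, and prove optimality for particular spaces [5, 6]. Recent work treats classical methods on unbounded domains [7, 8], parameter-free dynamic regret in expectation [9], and expert advice [10].

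High-probability regret was obtained by Zhang and Cutkosky [11] in Hilbert space, with known $G,\sigma,p$ and extra logarithmic factors. Their result also covers unbounded domains, which ours does not. For Euclidean stochastic optimization with known parameters, [12, 13] give sharp bounds under an additional directional moment condition, which we do not study.

Devroye et al. [14] showed that sub-Gaussian mean estimation is impossible when both the variance and the confidence level are unknown. Theorem 6 is a quantitative counterpart for regret. Other prices of adaptivity appear in [15, 16].

### 1.3 Discussion on Martingale Methods

Building a potential as a supremum over martingales is the method of Burkholder and Pisier [17]. It was developed for online learning in [2, 3, 18, 19]. Lemma 2 and Theorem 2 are a finite-horizon use of this method that loses no logarithm. For noiseless regret of order $\sqrt T$, constant-factor optimal regularizers were found in [20]. Lemma 3 and the example in Theorem 7 have relatives in the theory of equal-norm type [21, 22, 23].

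We also borrow the auxiliary sequence of Nemirovski et al. [24]. Our preprocessing is related to the top-$k$ filter of van Erven et al. [25] and to clipping at the previous maximum [26].

The main new steps are a lower bound that hides an arbitrary martingale behind heavy-tailed noise while keeping true gradients bounded, a selection of $p$ at constant cost, and the matching bounds on the price of confidence.

## 2 Preliminary

**Notation.** The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants. Gradients are measured in an arbitrary norm $\|\cdot\|$ on $\mathbb R^d$. Define
$$
h(v)\triangleq\max_{x\in\mathcal X}\langle v,x\rangle,\qquad |v|_{\mathcal X}\triangleq h(v)+h(-v),\qquad D\triangleq\max_{\|v\|\le1}|v|_{\mathcal X}.
$$
Thus $|\cdot|_{\mathcal X}$ is a seminorm, and $D$ is the diameter of $\mathcal X$ in the dual norm. For a sequence $g=(g_t)$ and an algorithm that plays $(x_t)$ when fed $g$, write
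$$
\mathsf{Lin}(g)\triangleq\max_{x\in\mathcal X}\sum_t\langle g_t,x_t-x\rangle,\qquad 
\|g\|_{p,\tau}\triangleq\Big(\sum_t\|g_t\|^p\,\mathbf 1[\|g_t\|>\tau]\Big)^{1/p}.
$$

**Assumption 1.** The following hold for some filtration $(\mathcal F_t)$, some $G,\sigma>0$, and some $p\in(1,2]$.

- $\mathcal X\subset\mathbb R^d$ is compact and convex, with at least two points. After a translation, $0\in\mathcal X$, so $0\le h\le|\cdot|_{\mathcal X}\le D\|\cdot\|$.
- The point $x_t$, the convex loss $\ell_t$, and a subgradient $\nabla_t\in\partial\ell_t(x_t)$ are $\mathcal F_{t-1}$-measurable, and $\|\nabla_t\|\le G$.
- The learner observes only $g_t=\nabla_t+\epsilon_t$. This vector is $\mathcal F_t$-measurable, with $\mathbb E[\epsilon_t\mid\mathcal F_{t-1}]=0$ and $\mathbb E[\|\epsilon_t\|^p\mid\mathcal F_{t-1}]\le\sigma^p$.

Let $\mathcal E(G,\sigma,p)$ be the class of such environments.

*Remark 1.* Learners may randomize, and losses may depend on the past. Our in-expectation upper bounds use only the unconditional moment bound assumed in [1].

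**Trees.** Let $s_1,s_2,\dots$ be independent uniform signs. A *tree* of depth $n$ is a sequence $v_1,\dots,v_n\in\mathbb R^d$ in which $v_j$ is a function of $s_1,\dots,s_{j-1}$. Write $M=\sum_js_jv_j$. For $p\in[1,2]$, define
$$
V(n)\triangleq\sup\Big\{\mathbb E|M|_{\mathcal X}:\max_j\|v_j\|\le1\Big\},\qquad
\Theta_p(n)\triangleq\sup\Big\{\mathbb E|M|_{\mathcal X}:\sum_j\|v_j\|^p\le1\Big\}.
$$
The suprema range over trees of depth $n$ that satisfy the constraint on every path. Up to constants, $V(n)$ is the noiseless minimax regret [4]. We omit the argument when it equals $T$.

**Lemma 1.** For integers $n,k\ge1$, exponents $1\le p\le q\le2$, and real $m\ge1$:

1. $V$ and $\Theta_p$ are nondecreasing, $V(kn)\le kV(n)$, and $\Theta_p(kn)\le k\Theta_p(n)$.
2. $D=\Theta_1(n)\le\Theta_p(n)\le\Theta_q(n)\le n^{1/p-1/q}\Theta_p(n)$, and $D\le V(n)\le n^{1/p}\Theta_p(n)$.
3. $\Theta_p(n)\le Dm^{1-1/p}+\Theta_2(n)m^{1/2-1/p}$.

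*Proof.* For the first item, pad a tree with zeros or cut it into $k$ blocks. The second follows from one-step trees, the triangle inequality, and comparison of $\ell_p$ norms. For the third, split the steps at norm $m^{-1/p}$. The larger steps have total norm at most $m^{1-1/p}$, and the others have total squared norm at most $m^{1-2/p}$. ∎

## 3 Minimax Regret under Heavy Tails

Let $\mathsf E_T$ be the minimax value of $\mathbb E[\mathsf R_T]$ over $\mathcal E(G,\sigma,p)$. Let $\mathsf Q_T(\delta)$ be the infimum of all $r$ for which some algorithm ensures $\Pr[\mathsf R_T>r]\le\delta$ throughout this class. Both definitions allow the algorithm to know every parameter.

**Theorem 1.** There is an absolute constant $\delta_0>0$ such that, for every geometry, every $T$, every $p\in(1,2]$, and all $0<\sigma\le G$,
$$
\mathsf E_T\asymp GV+\sigma T^{1/p}\Theta_p .
$$
Moreover, for $e^{-T}\le\delta\le\delta_0$ and $L=\log(1/\delta)$,
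$$
\Gamma\lesssim\mathsf Q_T(\delta)\lesssim\Gamma+GDL,\qquad\text{where}\quad
\Gamma\triangleq GV+\sigma T^{1/p}\big(\Theta_p+DL^{1-1/p}\big).
$$
In particular, $\mathsf Q_T(\delta)\asymp\Gamma$ if $L\le\sqrt T$ or $G=\sigma$. The upper bounds hold for all $G,\sigma$ and are attained without knowing $G,\sigma,p$.

We develop the upper bounds in three steps and then turn to lower bounds. Proofs omitted here are in the appendices.

### 3.1 New Regret for Dual Averaging

We assign each gradient a cost that reflects both kinds of complexity:
$$
\varphi_p(a)\triangleq\frac1T+(\Theta_pa)^p\,\mathbf 1[a>1/V].
$$

**Lemma 2.** For each $p\in[1,2]$, there is a convex $U_p:\mathbb R^d\to\mathbb R$ such that, for all $\theta,v$,
$$
h(\theta)\le U_p(\theta)\le h(\theta)+2,\qquad U_p(\theta+v)+U_p(\theta-v)\le2U_p(\theta)+8\varphi_p(\|v\|).\tag{1}
$$
All subgradients of $U_p$ lie in $\mathcal X$.

> **Algorithm 1: Dual Averaging, $\mathsf{DA}(p,\Lambda)$**
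>
> **Input:** exponent $p$, scale $\Lambda>0$.
>
> In round $t$, play $x_t\in\partial U_p(\theta_{t-1})$, where $\theta_{t-1}=-\Lambda^{-1}\sum_{i<t}g_i$.

This is ordinary Dual Averaging with regularizer $\Lambda U_p^*$. For definiteness, choose the subgradient of least Euclidean norm.

Convexity gives $U_p(\theta_{t-1}+g_t/\Lambda)\ge U_p(\theta_{t-1})+\langle g_t,x_t\rangle/\Lambda$. Inserting this into (1) yields
$$
U_p(\theta_t)\le U_p(\theta_{t-1})-\langle g_t,x_t\rangle/\Lambda+8\varphi_p(\|g_t\|/\Lambda).
$$
Sum over $t$, and use $U_p(0)\le2$ and $U_p\ge h$. For every sequence of at most $T$ vectors, we obtain
$$
\mathsf{Lin}(g)\le\Lambda\Big[10+8\big(\Theta_p\|g\|_{p,\Lambda/V}/\Lambda\big)^p\Big].\tag{2}
$$

**Theorem 2.** Under Assumption 1, $\mathsf{DA}(p,\Lambda)$ with $\Lambda=2GV+\sigma T^{1/p}\Theta_p$ satisfies $\mathbb E[\mathsf R_T]\le60\Lambda$.

The same potential shows that finite variance costs no more than bounded gradients.

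**Lemma 3.** In every geometry, $V\le\sqrt T\,\Theta_2\le36V$.

### 3.2 New Regret without Knowing $G$, $\sigma$, and $p$

A doubling scheme removes $\Lambda$. Removing $p$ is harder, because uniform aggregation over a fine grid of exponents has a cost that grows with $T$.

Instead, we discretize according to the *value* of $\Theta_p$. Among exponents with comparable $\Theta_p$, the largest is always best up to a constant, because $\|g\|_{p,\tau}$ is nonincreasing in $p$. We arrange these exponents in a chain. Reaching level $i$ then costs $O(i)$ one-dimensional regrets, while the target bound at that level is already $2^i$ times as large.

By Lemma 1, $p\mapsto\Theta_p$ is continuous and nondecreasing. Set
$$
p_i\triangleq\max\{p\in[1,2]:\Theta_p\le2^iD\},\qquad i=0,\dots,J,\qquad J\triangleq\lceil\log_2(\Theta_2/D)\rceil .
$$
Note that $J\le\lceil\frac12\log_2T\rceil$.

> **Algorithm 2: Chained Dual Averaging**
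>
> 1. For each $i$, let $\Lambda^i_t$ be the least $\Lambda\in\{2^k:k\in\mathbb Z\}$ with $\Theta_{p_i}\|g_{1:t}\|_{p_i,\Lambda/V}\le\Lambda$. Set $\Lambda_t^i=0$ if no nonzero gradient has arrived.
> 2. Obtain $y_t^i$ from $\mathsf{DA}(p_i,\Lambda^i_{t-1})$, restarted whenever its scale changes. At scale $0$, put $y_t^i=0$.
> 3. Set $z_t^J=y_t^J$. For $i<J$, set $z_t^i=\alpha_t^iy_t^i+(1-\alpha_t^i)z_t^{i+1}$. Play $x_t=z_t^0$.
> 4. Update each $\alpha^i$ by AdaGrad on $[0,1]$, with gradient $\langle g_t,y_t^i-z_t^{i+1}\rangle$.

**Theorem 3.** For every sequence $g_1,\dots,g_T\in\mathbb R^d$, Algorithm 2 satisfies
$$
\mathsf{Lin}(g)\le180\inf_{\tau\ge0,\ p\in[1,2]}\big\{\tau V+\Theta_p\|g\|_{p,\tau}\big\}.
$$

In Euclidean space, taking $\tau=0$ and $p=2$ gives the pathwise bound of AdaGrad, up to a constant. Theorem 3 supplies its counterpart in every geometry.

### 3.3 New Regret in High Probability

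A few very large observations can dominate the bound in Theorem 3. We keep their magnitudes away from the learner by holding them in a small pool.

> **Algorithm 3: Pooled and Chained Dual Averaging**
>
> **Input:** integer $m\ge1$. Start with a pool of $m-1$ zeros.
>
> In round $t$, play the point proposed by Algorithm 2. Insert $\|g_t\|$ into the pool and remove the smallest element $a_t$. Feed $\hat g_t=a_tg_t/\|g_t\|$ to Algorithm 2, with $\hat g_t=0$ if $g_t=0$.

For $m=1$, this is Algorithm 2 itself.

**Theorem 4.** Under Assumption 1, for every $\delta\in(0,1)$, Algorithm 3 satisfies, with probability at least $1-\delta$,
$$
\mathsf R_T\lesssim G(V+mD)+\sigma T^{1/p}\big(\Theta_p+Dm^{1-1/p}\big)\Big(\frac2\delta\Big)^{\frac1{pm}}.
$$
For $m=1$, it also satisfies $\mathbb E[\mathsf R_T]\lesssim GV+\sigma T^{1/p}\Theta_p$.

With $m=\lceil\log(1/\delta)\rceil$, the last factor is bounded by a constant. Confidence then adds to the geometric complexity instead of multiplying it.

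### 3.4 Lower Bounds

A tree that nearly attains $\Theta_p$ may have very large steps, so its steps cannot serve directly as true gradients. We spread each step over many rounds and let the oracle disclose it only rarely. Once a step is disclosed, the environment moves on, before the learner can exploit it. A step of norm $a$ can be hidden for about $(a/\sigma)^p$ rounds. The time budget therefore becomes the constraint that defines $\Theta_p$.

**Theorem 5.** There is an absolute $\delta_0\in(0,1/4)$ such that, for $\sigma\le G$, every geometry satisfies
$$
\mathsf E_T\gtrsim GV+\sigma T^{1/p}\Theta_p,\qquad \mathsf Q_T(\delta)\gtrsim\Gamma\quad\text{for }e^{-T}\le\delta\le\delta_0 .
$$

*Proof of Theorem 1.* Combine Theorem 5 with Theorem 4, using $m=1$ or $m=\lceil L\rceil$. If $L\le\sqrt T$, then $DL\le\Theta_2\sqrt T\le36V$. If $G=\sigma$ and $L\le T$, then $GDL\le\sigma DT^{1/p}L^{1-1/p}$. ∎

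It remains to ask whether the input $m$ is necessary. Call an environment *stationary* if it uses one linear loss in all rounds and gives i.i.d. feedback.

**Theorem 6.** Let $\kappa\ge1$ and $n=\lceil64\kappa^2\rceil\le T/2$. Suppose an algorithm satisfies
$$
\Pr\big[\mathsf R_T>\kappa(G'+\sigma')D\sqrt T\big]\le\tfrac12
$$
for all $G',\sigma'>0$ and all stationary environments in $\mathcal E(G',\sigma',2)$. Then, for all $G,\sigma,p$ and $\delta\le4^{-4n-1}$, some stationary environment in $\mathcal E(G,\sigma,p)$ gives
$$
\Pr\Big[\mathsf R_T\ge\tfrac1{16}\min\Big\{GDT,\ \sigma DT^{1/p}n^{1-1/p}(4\delta)^{-\frac1{4pn}}\Big\}\Big]\ge\delta .
$$

Theorems 4 and 6 match up to a constant factor in $m$. Indeed, for $(\Theta_2/D)^2\le m\le T$, Algorithm 3 meets the hypothesis with $\kappa\asymp\sqrt m$. By Lemma 1, its noise term is $O(\sigma DT^{1/p}m^{1-1/p}\delta^{-1/(pm)})$.

Regret is nonnegative in stationary environments. Hence Euclidean AdaGrad meets the hypothesis with $\kappa=O(1)$, by [1, Theorem 3] and Markov's inequality. Take $G=\sigma$, a large $T$, and $4\delta=T^{-4n(p-1)}$. Theorem 6 shows that AdaGrad, and every method sharing its guarantee, can suffer linear regret with probability $T^{-O(1)}$.

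## 4 Applications

### 4.1 From Noiseless to Heavy-Tailed Regret

The next result translates noiseless regret bounds into heavy-tailed ones.

**Theorem 7.** Let $S_p\triangleq\max_{n\le T}V(n)/n^{1/p}$. Then
$$
S_p\le\Theta_p\lesssim\min\Big\{S_p(1+\log T)^{1-1/p},\ \sum_{k=0}^{\lfloor\log_2T\rfloor}\frac{V(2^k)}{2^{k/p}}\Big\}.
$$
For every $p\in(1,2)$ and $T$, there are two geometries in which $V(n)$ has order $n^{1/p}$ for all $n\le T$, with constants depending only on $p$, and such that $\Theta_p\le2$ in one and $\Theta_p\ge2\log^{1-1/p}T$ in the other.

For example, suppose $V(n)\asymp n^\beta$ and $\beta\ne1/p$. The sum is then geometric, so the noise term of $\mathsf E_T$ has order $\sigma T^{\max\{\beta,1/p\}}$, with constants depending on $\beta$ and $p$.

**Corollary 1.** The following values hold up to absolute constants. Here $r'=r/(r-1)$.

| Domain and gradient norm | $V$ | $\Theta_p$ |
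|---|---|---|
| Any domain, Euclidean norm | $D\sqrt T$ | $D$ |
| Simplex with $\ell_\infty$, or density matrices with operator norm, $2\le d\le2^T$ | $\sqrt{T\log d}$ | $\log^{1-1/p}d$ |
| Unit $\ell_r$ ball with $\ell_{r'}$, $2\le r<\infty$, $d\ge T$ | $T^{1/r'}$ | $T^{\max\{1/r'-1/p,\,0\}}$ |

In the second row, for instance, $\Gamma\asymp G\sqrt{T\log d}+\sigma T^{1/p}\log^{1-1/p}(d/\delta)$.

### 4.2 Nonsmooth Convex Optimization

If $\ell_t=F$ for all $t$, the average iterate has error at most $\mathsf R_T/T$. Theorem 4 therefore gives parameter-free rates in every geometry, in expectation and in high probability.

For a converse, let $\Theta_p^\circ$ be defined like $\Theta_p$, but only over trees whose vectors do not depend on the signs.

**Proposition 1.** If $\sigma\le G$, every algorithm making $T$ oracle calls has expected error at least $\sigma T^{1/p-1}\Theta_p^\circ/16$ on some stationary environment in $\mathcal E(G,\sigma,p)$.

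In every row of Corollary 1, $\Theta_p^\circ\asymp\Theta_p$. For $G=\sigma$, our expected rate is thus optimal there even for a single linear objective.

### 4.3 Nonsmooth Nonconvex Optimization

Let $F$ be differentiable, with $\|\nabla F\|\le G$ and $F(y_0)-\inf F\le\Delta$. Let $\mathbb B$ be the unit ball of the dual norm, and compute $V$ and $\Theta_p$ for $\mathbb B$.

We use the conversion of Cutkosky, Mehta, and Orabona [27]. It sets $y_n=y_{n-1}+x_n$ and queries a stochastic gradient at $z_n=y_{n-1}+\omega_nx_n$, with independent $\omega_n$ uniform on $[0,1]$. We generate $x_n$ by Algorithm 2 on $(\rho/T)\mathbb B$, restarted on each of $K$ consecutive blocks $I_k$ of length $T$. Queries in the same block are within dual distance $\rho$ of each other.

**Corollary 2.** If the noise satisfies Assumption 1, then
$$
\mathbb E\Big[\frac1K\sum_{k=1}^K\Big\|\frac1T\sum_{n\in I_k}\nabla F(z_n)\Big\|\Big]\lesssim\frac{\Delta}{\rho K}+\frac{GV}{T}+\frac{\sigma\Theta_p}{T^{1-1/p}} .
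$$

*Proof.* Integrating over $\omega_n$ gives $\mathbb E[F(y_n)-F(y_{n-1})]=\mathbb E\langle\nabla F(z_n),x_n\rangle$. The sum of these inner products over $I_k$ equals the regret on the linear losses $\langle\nabla F(z_n),\cdot\rangle$, minus $(\rho/T)\|\sum_{n\in I_k}\nabla F(z_n)\|$. Apply Theorem 4 to each block, sum over blocks, and divide by $\rho K$. ∎

## 5 Further Extensions

**Explicit potentials.** Suppose $\psi:\mathcal X\to[0,Q]$ is continuous and $1$-strongly convex in the dual norm, with $Q\ge D^2$. Set
$$
U(\theta)=1+\max_{x\in\mathcal X}\{\langle\theta,x\rangle-\psi(x)/Q\}.
$$
Its second difference with step $v$ is at most $\min\{Q\|v\|^2,D\|v\|\}$. Hence (1) holds with $V$ replaced by $\sqrt{QT}$ and $\Theta_p$ replaced by $Q^{1-1/p}D^{2/p-1}$. These replacements are continuous and nondecreasing in $p$, are at least $D$, and satisfy $\Theta_1=D$ and Lemma 3.

The proofs of Theorems 2–4 use nothing else, so they apply with the replacements. Quadratic and entropic regularizers thus give efficient optimal algorithms for the first two rows of Corollary 1.

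**Unknown horizon.** Restart Algorithm 2 on blocks of lengths $1,2,4,\dots$. For $2^k\le T$, Lemmas 1 and 3 give $V(2^k)\le36\sqrt{2^k/T}\,V(T)$ and $\Theta_p(2^k)\le\Theta_p(T)$. The expected regrets of the blocks sum geometrically. Thus the in-expectation bound of Theorem 4 holds without knowing $T$.

## 6 Conclusion and Future Work

We characterized heavy-tailed regret in every geometry, attained it without information about the noise, and identified what this adaptivity costs in confidence. Three limitations remain. For $\sigma>G$, our upper bounds hold but need not be tight. The general lower bound uses losses that react to past feedback, and for a fixed objective we match it only when $\Theta_p^\circ\asymp\Theta_p$. Finally, we do not know in which geometries an optimal potential can be evaluated efficiently.

## Appendix A. Missing Proofs for Dual Averaging

### A.1 Proof of Lemma 2

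Take a tree and a bounded stopping time $\nu$ of the signs. Write $M_\nu=\sum_{j\le\nu}s_jv_j$ and $\Phi=\sum_{j\le\nu}\varphi_p(\|v_j\|)$. We first show that
$$
\mathbb E|M_\nu|_{\mathcal X}\le2+4\,\mathbb E\Phi.\tag{3}
$$

Cut the steps $1,\dots,\nu$ into consecutive segments. A step is *closing*, and ends its segment, if it brings the total cost of that segment to at least $1$. There are at most $\Phi$ closing steps and at most $1+\Phi$ segments. Segments start at stopping times, and whether step $j$ is closing is determined before $s_j$ is drawn.

Condition on the past at the start of a segment. Every step costs at least $1/T$, so the segment has fewer than $T$ nonclosing steps. Split these into two trees, according to whether $\|v_j\|\le1/V$, filling the gaps with zeros.

- The first tree has steps of norm at most $1/V$. Its expected seminorm is at most $1$ by the definition of $V$.
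- The second satisfies $\sum_j(\Theta_p\|v_j\|)^p\le1$. Its expected seminorm is at most $1$ by the definition of $\Theta_p$.

A closing step contributes at most $D\|v_j\|\le1+\varphi_p(\|v_j\|)$, since $D\le\min\{V,\Theta_p\}$. The triangle inequality now bounds $\mathbb E|M_\nu|_{\mathcal X}$ by $2\mathbb E[1+\Phi]+2\mathbb E\Phi$. This proves (3).

Define
$$
U_p(\theta)\triangleq\sup\mathbb E\big[h(\theta+M_\nu)-4\Phi\big],
$$
where the supremum is over all trees and bounded stopping times. This function is convex. Taking $\nu=0$ gives $U_p\ge h$. Subadditivity of $h$ and (3) give $U_p\le h+2$.

Next, start with the step $v$ and continue with nearly optimal stopped trees for $\theta+v$ and $\theta-v$. This shows
$$
U_p(\theta)\ge\tfrac12\big[U_p(\theta+v)+U_p(\theta-v)\big]-4\varphi_p(\|v\|),
$$
which completes (1).

Finally, let $x\in\partial U_p(\theta)$. For every $v$ and $a>0$,
$$
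a\langle v,x\rangle\le U_p(\theta+av)-U_p(\theta)\le a\,h(v)+2 .
$$
Letting $a\to\infty$ gives $\langle v,x\rangle\le h(v)$ for all $v$. Hence $x\in\mathcal X$. ∎

### A.2 Proof of Theorem 2

Let $u_t$ be the iterates of a second copy of the algorithm, fed $-\epsilon_t$. This copy is used only in the analysis. For every $x$,
$$
\langle\nabla_t,x_t-x\rangle=\langle g_t,x_t-x\rangle+\langle-\epsilon_t,u_t-x\rangle+\langle\epsilon_t,u_t-x_t\rangle .
$$
The last term has mean zero and does not involve $x$. By convexity of the losses,
$$
\mathbb E[\mathsf R_T]\le\mathbb E[\mathsf{Lin}(g)]+\mathbb E[\mathsf{Lin}(-\epsilon)].\tag{4}
$$
Whenever $\|g_t\|>2G$, we have $\|g_t\|\le2\|\epsilon_t\|$. Therefore
$$
\|g\|_{p,2G}\le2\|\epsilon\|_{p,0},\qquad \mathbb E\|\epsilon\|_{p,0}^p\le\sigma^pT.\tag{5}
$$
Since $\Lambda/V\ge2G$ and $\Lambda\ge\sigma T^{1/p}\Theta_p$, inequality (2) bounds the two terms in (4) by $42\Lambda$ and $18\Lambda$. ∎

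### A.3 Proof of Lemma 3

The first inequality is in Lemma 1. For the second, fix $\theta,v$, let $k=\max\{1,\lceil V\|v\|\rceil\}$, and put $f(i)=U_1(\theta+iv/k)$. By (1), every second difference of $f$ is at most $8/T$. Hence
$$
f(k)+f(-k)-2f(0)=\sum_{|i|<k}(k-|i|)\big[f(i+1)-2f(i)+f(i-1)\big]\le\frac{8k^2}{T}\le\frac{16(1+V^2\|v\|^2)}{T}.
$$
Apply this at each step of a depth-$T$ tree with $\sum_j\|v_j\|^2\le T/V^2$. We obtain
$$
\mathbb Eh(M)\le\mathbb EU_1(M)\le U_1(0)+\frac8T\,\mathbb E\sum_j(1+V^2\|v_j\|^2)\le18 .
$$
The same holds for $-M$. Thus $\Theta_2\sqrt T/V\le36$. ∎

## Appendix B. Missing Proofs for Chained Dual Averaging

### Proof of Theorem 3

**A single level.** Fix $i$, and write $q=p_i$ and $\Lambda_t=\Lambda_t^i$. The sequence $\Lambda_t$ is nondecreasing. Consider a maximal interval of rounds played with one scale $\Lambda$.

If $\Lambda>0$, the rounds of this interval that leave the scale unchanged together satisfy $\Theta_q\|g\|_{q,\Lambda/V}\le\Lambda$. By (2), their regret is at most $18\Lambda$. If $\Lambda=0$, those rounds have zero gradients.

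A round $t$ that raises the scale has either $\|g_t\|\le\Lambda_t/V$ or $\Theta_q\|g_t\|\le\Lambda_t$. In both cases, its regret is at most $D\|g_t\|\le\Lambda_t$.

The positive scales are distinct powers of two, so the total regret of $(y_t^i)$ is at most $38\Lambda_T$. For any $\tau\ge0$, every positive $\Lambda\ge\tau V+\Theta_q\|g\|_{q,\tau}$ passes the test in step 1 of the algorithm. Consequently,
$$
\max_{x\in\mathcal X}\sum_t\langle g_t,y_t^i-x\rangle\le76\big(\tau V+\Theta_{p_i}\|g\|_{p_i,\tau}\big).\tag{6}
$$

**The chain.** With stepsize parameter $1/\sqrt2$, AdaGrad on $[0,1]$ has regret at most $\sqrt{2\sum_t\gamma_t^2}$ on any scalar gradients $\gamma_t$; see the proof of [1, Theorem 3]. Comparing with the two endpoints shows that
$$
\sum_t\langle g_t,z_t^i-y_t^i\rangle\quad\text{and}\quad\sum_t\langle g_t,z_t^i-z_t^{i+1}\rangle
$$
are both at most $\sqrt2D\|g\|_{2,0}$ for $i<J$. Therefore, for every $i\le J$,
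$$
\sum_t\langle g_t,x_t-y_t^i\rangle\le\sqrt2(i+1)D\|g\|_{2,0}.\tag{7}
$$

Fix $p$ and $\tau$, and choose $i=\lceil\log_2(\Theta_p/D)\rceil$. Then $p_i\ge p$, and both $\Theta_{p_i}$ and $(i+1)D$ are at most $2^iD\le2\Theta_p$. Thus (6) is at most $76\tau V+152\Theta_p\|g\|_{p,\tau}$.

Moreover, $\|g\|_{2,0}\le\tau\sqrt T+\|g\|_{p,\tau}$, and Lemma 3 gives $\Theta_p\sqrt T\le36V$. Hence (7) is at most $102\tau V+3\Theta_p\|g\|_{p,\tau}$. Adding the two bounds proves the theorem. ∎

## Appendix C. Missing Proofs for High-Probability Regret

We use the following form of Bennett's inequality.

**Lemma 4.** Let $Z_1,\dots,Z_T$ be adapted, with $Z_t\le1$. Suppose both $\mathbb E[Z_t\mid\mathcal F_{t-1}]$ and $\mathbb E[Z_t^2\mid\mathcal F_{t-1}]$ are at most $N/T$. Then $\Pr[\sum_tZ_t\ge m]\le(eN/m)^m$ for every $m>N>0$.

*Proof.* For $a\ge0$ and $z\le1$, we have $e^{az}\le1+az+(e^a-1-a)z^2$. Hence $\mathbb E\exp(a\sum_tZ_t)\le\exp(N(e^a-1))$. Apply Markov's inequality with $e^a=m/N$. ∎

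### Proof of Theorem 4

The in-expectation bound follows from (4), (5), and Jensen's inequality. Apply Theorem 3 with $\tau=2G$ to $g$ and with $\tau=0$ to $-\epsilon$.

**The good event.** Define, for the analysis only,
$$
\lambda=\sigma\Big(\frac{eT}m\Big)^{1/p}\Big(\frac2\delta\Big)^{\frac1{pm}},\qquad S=\{t:\|\epsilon_t\|>\lambda\},\qquad\xi_t=\epsilon_t\mathbf 1[t\notin S].
$$
With $N=T(\sigma/\lambda)^p$, we have $N<m$ and $(eN/m)^m=\delta/2$. Let $u_t$ be the iterates of Algorithm 2 when fed $-\xi_t$.

Since $\epsilon_t$ is conditionally centered,
$$
\big\|\mathbb E[\xi_t\mid\mathcal F_{t-1}]\big\|\le\sigma^p\lambda^{1-p},\qquad\mathbb E[\|\xi_t\|^2\mid\mathcal F_{t-1}]\le\sigma^p\lambda^{2-p}.
$$
Lemma 4 therefore applies both to $\min\{1,\|\epsilon_t\|^p/\lambda^p\}$ and to $\langle\xi_t,u_t-x_t\rangle/(\lambda D)$. With probability at least $1-\delta$,
$$
|S|\le m-1,\qquad\|\xi\|_{p,0}\le m^{1/p}\lambda,\qquad\sum_t\langle\xi_t,u_t-x_t\rangle\le m\lambda D.\tag{8}
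$$
We work on this event.

**The pool.** We always have $a_t\le\|g_t\|$. The final pool contains the $m-1$ largest numbers ever inserted, including the initial zeros. For any function $f$ with $f(0)=0$,
$$
\sum_t\big[f(\|g_t\|)-f(a_t)\big]=\sum_{a\in\text{final pool}}f(a).\tag{9}
$$

First take $f(a)=a^p\mathbf 1[a>2G]$. Since $f$ is nondecreasing and $|S|\le m-1$, the right side of (9) is at least $\sum_{t\in S}f(\|g_t\|)$. Thus $\sum_tf(a_t)\le\sum_{t\notin S}f(\|g_t\|)$. As in (5), this gives
$$
\|\hat g\|_{p,2G}\le2\|\xi\|_{p,0}.\tag{10}
$$

Next take $f(a)=\min\{a,G+\lambda\}$. Every summand on the left of (9) is nonnegative. For $t\notin S$, it equals $\|g_t-\hat g_t\|$. Therefore
$$
\sum_{t\notin S}\|g_t-\hat g_t\|\le(m-1)(G+\lambda).
$$
At most $m-1$ observed norms exceed $G+\lambda$, and $a_t$ is the smallest of $m$ pool entries. Hence $a_t\le G+\lambda$ in every round. In particular, $\|\nabla_t-\hat g_t\|\le2G+\lambda$ for $t\in S$. Together, these estimates give
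$$
\sum_t\|\nabla_t+\xi_t-\hat g_t\|\le m(3G+2\lambda).\tag{11}
$$

**The regret.** For every $x\in\mathcal X$,
$$
\langle\nabla_t,x_t-x\rangle=\langle\hat g_t,x_t-x\rangle+\langle-\xi_t,u_t-x\rangle+\langle\xi_t,u_t-x_t\rangle+\langle\nabla_t+\xi_t-\hat g_t,x_t-x\rangle .
$$
Sum over $t$. Bound the first two terms by Theorem 3 and (10), the third by (8), and the fourth by (11). This yields
$$
\mathsf R_T\le360GV+540\,\Theta_pm^{1/p}\lambda+3mD(G+\lambda).
$$
Substituting $\lambda$ completes the proof. ∎

## Appendix D. Missing Proofs for Lower Bounds

Fix a vector $v_\star$ with $\|v_\star\|=1$ and $|v_\star|_{\mathcal X}=D$. We will repeatedly use the following consequence of Jensen's and Minkowski's inequalities. If $\mathbb E[\|g_t\|^p\mid\mathcal F_{t-1}]\le(\sigma/2)^p$ and $\sigma\le G$, then both the gradient bound and the noise bound of Assumption 1 hold.

### D.1 Proof of Theorem 5

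It suffices to prove each term of the lower bounds separately.

**A slowly revealed tree.** Take a tree of depth $n\le T$. Replacing every $v_j$ by $-v_j$ if necessary, assume $\mathbb Eh(-M)\ge\frac12\mathbb E|M|_{\mathcal X}$. Let $w_j$ be positive integers, each determined by $s_1,\dots,s_{j-1}$, with $\sum_jw_j\le T$ on every path. Set
$$
c_j=1-(1-1/w_j)^{w_j}\in[1/2,1].
$$

Each sign vector $s$ defines an environment with phases $j=1,\dots,n$. In every round of phase $j$:

- the loss is $x\mapsto\langle s_jv_j,x\rangle/(c_jw_j)$;
- the feedback is $s_jv_j/c_j$ with probability $1/w_j$, which we call a *flash*, and is zero otherwise.

The phase ends at its first flash or after $w_j$ rounds, whichever comes first. After phase $n$, all losses and feedback are zero. The feedback is unbiased in every round.

Now draw $s$ uniformly, and generate the flashes from independent uniform variables. Let $x_s$ maximize $\langle-M,x\rangle$ over $\mathcal X$, and let $Y\le\mathsf R_T$ be the regret against $x_s$.

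The learner's loss in phase $j$ is $s_jA_j$, where
$$
A_j=\frac1{c_jw_j}\sum_{t\text{ in phase }j}\langle v_j,x_t\rangle,\qquad|A_j|\le2D\|v_j\|.
$$
All feedback in this phase before its last round is zero. Therefore $A_j$ depends only on the learner's random seed, the uniform variables, and $s_1,\dots,s_{j-1}$. It follows that the terms $s_jA_j$ are martingale differences.

Let $\zeta_j$ be the length of phase $j$ divided by $c_jw_j$. Given $s$, these variables are independent, lie in $[0,2]$, and have mean $1$. We have
$$
Y=h(-M)+\sum_js_jA_j-\sum_j(\zeta_j-1)s_j\langle v_j,x_s\rangle .
$$
Both sums have mean zero. With $W^2=D^2\,\mathbb E\sum_j\|v_j\|^2$, their $L^2$ norms are at most $2W$ and $W$. Thus
$$
\mathbb EY\ge\tfrac12\mathbb E|M|_{\mathcal X},\qquad\|Y\|_{L^2}\le\|h(-M)\|_{L^2}+3W.\tag{12}
$$

**Two choices of tree.** First, take $n=T$, $w_j=1$, and a tree with $\|v_j\|\le G$ and $\mathbb E|M|_{\mathcal X}\ge GV/2$. This environment is noiseless. Put $\Lambda=GV$. By Lemma 3, $W\le GD\sqrt T\le36\Lambda$.

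Second, take $n=\lceil T/2\rceil$ and $b=(\sigma/4)(T/2)^{1/p}$. Put $\Lambda=b\Theta_p\ge\sigma T^{1/p}\Theta_p/8$. By Lemma 1, $\Theta_p(n)\ge\Theta_p/2$. Hence some tree of depth $n$ satisfies $\sum_j\|v_j\|^p\le b^p$ and $\mathbb E|M|_{\mathcal X}\ge\Lambda/4$. Choose
$$
w_j=1+\big\lfloor(4\|v_j\|/\sigma)^p\big\rfloor .
$$
The integer $\sum_jw_j$ is at most $\lceil T/2\rceil+T/2$, and so is at most $T$. The conditional $p$-th moment of the feedback is at most $(2\|v_j\|)^p/w_j\le(\sigma/2)^p$, so the environment is admissible. Here $W\le Db\le\Lambda$.

In both cases, $\mathbb EY\ge\Lambda/8$. Averaging over $s$ proves the bound on $\mathsf E_T$.

**Constant probability.** Run Algorithm 2 on the sequence $(s_jv_j)$, padded with zeros, and call its iterates $u_j$. Apply Theorem 3 with $\tau=G$ in the first case and $\tau=0$ in the second. It gives
$$
0\le h(-M)\le180\Lambda-\sum_js_j\langle v_j,u_j\rangle .
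$$
The sum is a martingale with $L^2$ norm at most $W$. By (12), $\|Y\|_{L^2}\le180\Lambda+4W\le324\Lambda$. Cauchy–Schwarz now gives
$$
\frac\Lambda8\le\mathbb EY\le\frac\Lambda{16}+324\Lambda\sqrt{\Pr[Y\ge\Lambda/16]} .
$$
Thus $\Pr[Y\ge\Lambda/16]$ exceeds an absolute constant $\delta_0\in(0,1/4)$. The same holds conditionally on some fixed $s$. This proves the first two terms of $\Gamma$.

**The confidence term.** Let $q=L/(4T)$ and $a=(\sigma/2)q^{1-1/p}$. Consider the two stationary environments with losses $\pm a\langle v_\star,x\rangle$. Their feedback is $\pm(a/q)v_\star$ with probability $q$, and zero otherwise. Its $p$-th moment is $(\sigma/2)^p$, so both environments are admissible.

In either environment, all feedback is zero with probability $(1-q)^T\ge e^{-2qT}=\sqrt\delta$. Conditional on this event, the plays have the same law in both. For any fixed plays, the two regrets sum to $aDT$. Hence, in one of the environments,
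$$
\mathsf R_T\ge aDT/2\ge\tfrac18\sigma DT^{1/p}L^{1-1/p}
$$
with probability at least $\sqrt\delta/2>\delta$. ∎

### D.2 Proof of Theorem 6

Set
$$
q_0=\frac nT,\qquad r=(4\delta)^{\frac1{4n}}\le\frac14,\qquad a=\min\Big\{G,\ \frac\sigma4q_0^{1-1/p}r^{-1/p}\Big\}.
$$
For $q\in(0,1)$, let $P_q$ be the stationary environment with feedback $(a-2aB_t/q_0)v_\star$, where the $B_t$ are i.i.d. Bernoulli$(q)$. Its true gradient is $a(1-2q/q_0)v_\star$. Define the event
$$
\mathcal A=\Big\{\frac1T\sum_t\langle v_\star,x_t\rangle\ge\min_{x\in\mathcal X}\langle v_\star,x\rangle+\frac D2\Big\}.
$$

Under $P_{q_0}$, the true gradient is $-av_\star$. This environment lies in $\mathcal E(G',\sigma',2)$ with $G'=a$ and $\sigma'=2a\sqrt{T/n}$. Since $64\kappa^2\le n\le T$,
$$
\kappa(G'+\sigma')D\sqrt T\le\tfrac38aDT .
$$
Outside $\mathcal A$, the regret exceeds $aDT/2$. The hypothesis therefore implies $P_{q_0}(\mathcal A)\ge1/2$. Markov's inequality gives $P_{q_0}(\sum_tB_t>4n)\le1/4$. Consequently,
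$$
P_{q_0}\Big(\mathcal A\cap\Big\{\sum_tB_t\le4n\Big\}\Big)\ge\frac14 .
$$

Now take $q=rq_0$. The two environments have the same possible observations. On outcomes with $\sum_tB_t\le4n$, the likelihood ratio of $P_q$ to $P_{q_0}$ is at least $r^{4n}$. Hence $P_q(\mathcal A)\ge r^{4n}/4=\delta$.

Under $P_q$, the true gradient is a multiple of $v_\star$ with coefficient in $[a/2,a]$. The noise has $p$-th moment at most $2q(2a/q_0)^p\le\sigma^p$. Thus $P_q\in\mathcal E(G,\sigma,p)$, and its regret on $\mathcal A$ is at least $aDT/4$. Substituting $a$ proves the claim. ∎

## Appendix E. Missing Proofs for Applications

### E.1 Proof of Theorem 7

The lower bound follows from Lemma 1. For the upper bounds, consider a tree of any depth whose steps have norm at most $1$, and let $N$ be its number of nonzero steps. Apply (1) with horizon $n$ to this tree divided by $V(n)$, and then to its negative. Zero steps leave the potential unchanged, so
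$$
\mathbb E|M|_{\mathcal X}\le V(n)\big(4+8\,\mathbb EN/n\big).\tag{13}
$$

Now take a depth-$T$ tree with $\sum_j\|v_j\|^p\le1$, and let $k_\star=\lfloor\log_2T\rfloor$. For $0\le k\le k_\star$, let class $k$ contain the steps with $2^{-k-1}<\|v_j\|^p\le2^{-k}$. If $N_k$ counts these steps, then $\sum_k2^{-k}N_k\le2$. The remaining steps have norm at most $T^{-1/p}$. They contribute at most $T^{-1/p}V(T)$, which is bounded by both $S_p$ and $2\cdot2^{-k_\star/p}V(2^{k_\star})$.

Using (13) with $n=2^k$, class $k$ contributes at most $20\cdot2^{-k/p}V(2^k)$. This proves the bound by the sum.

Using instead $n=\max\{1,\lceil\mathbb EN_k\rceil\}\le T$, class $k$ contributes at most $12S_p(2^{-k}+2^{-k}\mathbb EN_k)^{1/p}$. By Hölder's inequality, these terms sum to at most $48S_p(k_\star+1)^{1-1/p}$. This proves the other bound.

**The two geometries.** Let $d=T$, measure gradients in $\ell_1$, and put $p'=p/(p-1)>2$. Let $\mathcal X_1$ be the unit $\ell_{p'}$ ball. Let $\mathcal X_2$ be the convex hull of all signed permutations of $(i^{-1/p'})_{i\le T}$. Their support functions satisfy
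$$
h_1(v)=\|v\|_p\le h_2(v)=\sum_iv_i^*\,i^{-1/p'},
$$
where $v^*$ is the decreasing rearrangement of the absolute values of the coordinates. The inequality holds because the $i$-th largest coordinate of a point of $\mathcal X_1$ is at most $i^{-1/p'}$ in absolute value.

The tree $v_j=e_j$ gives $V(n)\ge2n^{1/p}$ in both geometries. Conversely, splitting the sum at $i=n$ gives
$$
h_2(M)\le C_p\,n^{1/2-1/p'}\|M\|_2+n^{-1/p'}\|M\|_1 .
$$
For a depth-$n$ tree with steps in the unit $\ell_1$ ball, $\mathbb E\|M\|_2\le\sqrt n$ and $\|M\|_1\le n$. So $V(n)=O_p(n^{1/p})$ in both geometries.

For $q\in[1,2]$, we have the scalar inequality
$$
\tfrac12\big(|a+b|^q+|a-b|^q\big)\le|a|^q+|b|^q.\tag{14}
$$
Applying it coordinatewise with $q=p$ gives $\Theta_p\le2$ for $\mathcal X_1$. For $\mathcal X_2$, take $v_j=(jH)^{-1/p}e_j$, where $H=\sum_{j\le T}1/j$. Then $\sum_j\|v_j\|^p=1$ and $|M|_{\mathcal X_2}=2H^{1-1/p}$. ∎

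### E.2 Proof of Corollary 1

In Euclidean space, orthogonality of martingale increments gives $\Theta_2\le D$. Hence $\Theta_p=D$, and Lemma 3 gives the value of $V$.

For the simplex and density matrices, $D=2$. The matrix Azuma inequality [28] states that $\Pr[\lambda_{\max}(M)\ge a]\le de^{-a^2/(8T)}$ for a depth-$T$ tree of symmetric matrices with operator norm at most $1$. Integration gives $V\lesssim\sqrt{T\log d}$. Lemma 3 and the third item of Lemma 1, with $m=\log_2d$, then give $\Theta_p\lesssim\log^{1-1/p}d$.

Conversely, let $n=\lfloor\log_2d\rfloor$ and index $2^n$ coordinates by $b\in\{\pm1\}^n$. The fixed vectors $v_j(b)=b_j$, or the corresponding diagonal matrices, have $|M|_{\mathcal X}=2n$. Therefore $\Theta_p\ge2n^{1-1/p}$. Taking $p=2$ and applying Lemma 3 gives the lower bound on $V$.

For the $\ell_r$ ball, (14) gives $\Theta_{r'}\le2$, and Lemma 1 yields both upper bounds. The tree $v_j=e_j$ and a one-step tree give the lower bounds.

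All lower bounds on $\Theta_p$ above use fixed vectors, so they also hold for $\Theta_p^\circ$. ∎

### E.3 Proof of Proposition 1

Choose fixed vectors $v_1,\dots,v_T$ attaining $\Theta_p^\circ$, draw uniform signs $s$, and put $\beta=(\sigma/2)(4T)^{1/p}$. At each call, the oracle returns $\beta s_jv_j$ with probability $1/(4T)$ for each $j$, and zero otherwise. Its $p$-th moment is at most $(\sigma/2)^p$. It is an unbiased oracle for $F(x)=\frac{\beta}{4T}\langle M,x\rangle$.

Let $I$ be the set of indices drawn during the $T$ calls, and let $M_I=\sum_{j\in I}s_jv_j$. The set $I$ is independent of $s$, and $\Pr[j\in I]\le1/4$. Jensen's inequality gives
$$
\mathbb E|M_I|_{\mathcal X}\le4^{-1/p}\Theta_p^\circ\le\Theta_p^\circ/2 .
$$
Given $I$, the output $\hat x$ is independent of the signs outside $I$. By symmetry of the signs,
$$
\mathbb E\langle M,\hat x\rangle=\mathbb E\langle M_I,\hat x\rangle\ge-\mathbb Eh(-M_I)\ge-\Theta_p^\circ/4,\qquad\mathbb Eh(-M)=\Theta_p^\circ/2 .
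$$
The expected error is therefore at least $\beta\Theta_p^\circ/(16T)\ge\sigma T^{1/p-1}\Theta_p^\circ/16$. Some fixed $s$ attains at least this average. ∎
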